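# The cluster problem: a proof of the covering bound by rounding

Claude

*Autonomous unpublished manuscript*

**Abstract** Wechsung, Schaber and Barton (2014) bounded the number of boxes of width $\delta$ needed to cover the hyperellipsoid that approximates the nearly optimal set at a nondegenerate unconstrained minimizer. A short, self-contained proof of their theorem is given. Box centers are obtained by rounding coordinates and are then counted. It is shown that a ball of radius $r$ in $\mathbb{R}^n$ is covered by $\sum_{j<m}2^j\binom nj$ boxes whenever $\delta\ge 2r/\sqrt m$ for an integer $1\le m\le\min\{n,18\}$. This removes one term from the published bound. It also closes a gap in the original construction, which can leave points uncovered when $11\le m\le 18$.

**Keywords** Cluster problem · Global optimization · Convergence order · Covering numbers

**Mathematics Subject Classification (2000)** 52C17 · 65K05 · 90C26

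## 1 Introduction

A branch-and-bound algorithm may have to examine many small boxes around a global minimizer before it can stop. Du and Kearfott [1] named this the cluster problem and related it to the convergence order of the bounding method. Neumaier [5] estimated the number of boxes by comparing volumes. Wechsung, Schaber and Barton [7] replaced this comparison by a covering bound, their Theorem 1, which exposes the role of the convergence order pre-factor. Kannan and Barton [3] later extended the analysis to constrained problems.

The proof in [7] encloses a hyperellipsoid in a ball and places a box at its center. It then adds boxes in the directions of the faces of that box, according to which faces meet the ball. For the larger radii admitted by the theorem, these boxes do not cover the ball (see Section 3). No other proof appears to be available.

Here, the theorem is proved in full without reference to faces. Each point of the ball is rounded to a nearby integer vector, and a single inequality limits the vectors that can occur. Where the earlier construction works, this inequality gives the bound at once. The remaining range takes a second rounding rule and two short binomial estimates.

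The reduction to a ball and the cover in Lemma 1(ii) are taken from [7] and are proved again for completeness. Approximating a point through its few large coordinates is a standard device in the theory of entropy numbers; see Schütt [6], Edmunds and Triebel [2], and the survey [4]. The estimates there hold up to constant factors in the box width, and none of them is used below. The new ingredient is the combination of two roundings that gives the exact count required.

## 2 Analysis of the covering problem

**Assumption 1** Let $\mathbf x^*\in\mathbb R^n$ be an unconstrained global minimizer of a twice differentiable function $f$. Suppose that $\mathbf H=\nabla^2f(\mathbf x^*)$ is positive definite, with smallest eigenvalue $\lambda_1$. Let $\varepsilon>0$, $K>0$ and $\beta\ge1$ be given, and put $\delta=(\varepsilon/K)^{1/\beta}$.

In the application, $\varepsilon$ is the termination tolerance, and the lower bound on a box of width $w$ has error at most $Kw^\beta$. The error is therefore at most $\varepsilon$ at width $\delta$. With $\mathbf y=\mathbf x-\mathbf x^*$, the quadratic approximation of the set of $\varepsilon$-optimal points is

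$$\tilde B=\{\mathbf y\in\mathbb R^n:\mathbf y^{\mathrm T}\mathbf H\mathbf y\le2\varepsilon\}.$$

**Definition 1** The *box* with width $\delta$ and center $\mathbf c$ is $\{\mathbf y:\|\mathbf y-\mathbf c\|_\infty\le\delta/2\}$. A family of boxes *covers* a set if its union contains the set.

Write

$$a_j=2^j\binom nj$$

for the number of vectors in $\{-1,0,1\}^n$ with exactly $j$ nonzero entries. Summation indices are nonnegative, and empty sums are zero.

### 2.1 Case 1: Hypersphere

**Lemma 1** *Let $r>0$ and $S=\{\mathbf y\in\mathbb R^n:\|\mathbf y\|_2\le r\}$.*

*(i) If $\delta\ge2r/\sqrt m$ for an integer $m$ with $1\le m\le\min\{n,18\}$, then $S$ is covered by at most $\sum_{j<m}a_j$ boxes with width $\delta$.*

*(ii) For any $\delta>0$, $S$ is covered by at most $q^{n-1}(q+2np)$ boxes with width $\delta$, where $s=r/\sqrt2$, $q=\lceil2s/\delta\rceil$ and $p=\lceil(r-s)/\delta\rceil$.*

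*Proof* (i) Rescale so that $\delta=2$. Then $\|\mathbf y\|_2^2\le m$ on $S$, and each $\mathbf y\in S$ must be assigned a center $\mathbf c$ with $\|\mathbf y-\mathbf c\|_\infty\le1$.

Let $k_t$ be the number of indices $i$ with $|y_i|>t$. Since $m\le18$, one has $k_3\le1$ and $k_5=0$. A coordinate that exceeds $1$, $2$ or $3$ in absolute value has square greater than $1$, $1+3$ or $1+3+5$, respectively. Hence

$$k_1+3k_2+5k_3<m.\tag{1}$$

Put $b=1$ if $n\ge2m-12$ and $b=2$ otherwise, and let $h=m-3b$. In both cases $n\ge2h-6$; for $b=2$ this holds because $2m-18\le m\le n$.

*Points with $k_2\ge b$.* Round each coordinate to the nearest even integer, breaking ties toward zero. The resulting center has $k_1$ nonzero entries, of which $k_3\le 1$ equal $\pm4$ and the others equal $\pm2$. By (1), $k_1+5k_3<h$. The number of centers is thus at most

$$\sum_{j<h}a_j+\sum_{j\le h-6}j\,a_j .$$

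In the second sum, $j\le9$ and $j\le h\le n-j$, so $\binom nj\le\binom nh$. If that sum is not empty, it is therefore at most $9\cdot2^{h-5}\binom nh\le a_h$. So these points need at most $\sum_{j\le h}a_j$ boxes.

*Points with $k_2<b$.* Suppose first that $b=1$, so that all $|y_i|\le2$. By (1), one can choose exactly $m-1$ indices that include every $i$ with $|y_i|>1$. At these indices let $c_i=1$ if $y_i\ge0$ and $c_i=-1$ otherwise. Let $c_i=0$ elsewhere. This uses at most $a_{m-1}$ centers.

Suppose now that $b=2$, so that $13\le m\le n\le2m-13$. Round each coordinate to a nearest odd integer, choosing $\pm1$ whenever $|y_i|\le2$. All entries are $\pm1$, except for at most one that is $\pm3$ or $\pm5$. The number of centers is thus at most

$$(2n+1)2^n\le2^{n-3}\binom n3=a_{n-3}\le a_{m-3}.$$

The first inequality holds because $\binom n3\ge22n\ge 8(2n+1)$ for $n\ge13$. The second holds because, for $m-3\le j<n$,

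$$\frac{a_{j+1}}{a_j}=\frac{2(n-j)}{j+1}\le\frac{2(m-10)}{m-2}\le1 .$$

The total is at most $\sum_{j\le m-3}a_j+a_{m-1}$ if $b=1$, and at most $\sum_{j\le m-6}a_j+a_{m-3}$ if $b=2$. Neither exceeds $\sum_{j<m}a_j$.

(ii) A point of $S$ has at most one coordinate with $|y_i|>s$. It therefore lies in $[-s,s]^n$, or in one of the $2n$ sets obtained by replacing one factor with $[s,r]$ or $[-r,-s]$. The interval $[-s,s]$ is covered by $q$ intervals of length $\delta$, and each of the other two by $p$. Taking products gives $q^n+2npq^{n-1}$ boxes. □

### 2.2 Case 2: Hyperellipsoid

The next statement is Theorem 1 of [7], with an improvement in case (b).

**Theorem 1** *Under Assumption 1, put $r=\sqrt{2\varepsilon/\lambda_1}$ and $\kappa=K^{1/\beta}\varepsilon^{1/2-1/\beta}\lambda_1^{-1/2}$. Define $N$ as follows.*

*(a) If $\delta\ge2r$, that is, $(\varepsilon/K)^{1/\beta}\ge2\sqrt{2\varepsilon/\lambda_1}$, then $N=1$.*

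*(b) If $2r/\sqrt{m-1}>\delta\ge2r/\sqrt m$, that is,*

$$\frac{2\sqrt{2\varepsilon}}{\sqrt{(m-1)\lambda_1}}>\Big(\frac\varepsilon K\Big)^{1/\beta}\ge\frac{2\sqrt{2\varepsilon}}{\sqrt{m\lambda_1}},$$

*for an integer $m$ with $2\le m\le\min\{n,18\}$, then*

$$N=\sum_{j=0}^{m-1}2^j\binom nj+2n\left\lceil\frac{m-9}9\right\rceil .$$

*(c) In all other cases,*

$$N=\lceil2\kappa\rceil^{n-1}\Big(\lceil2\kappa\rceil+2n\big\lceil(\sqrt2-1)\kappa\big\rceil\Big).$$

*Then $\tilde B$ is covered by at most $N$ boxes with width $\delta$. In case (b), this remains true when the term $2n\lceil(m-9)/9\rceil$ is omitted.*

*Proof* For $\mathbf y\in\tilde B$ one has $\lambda_1\|\mathbf y\|_2^2\le\mathbf y^{\mathrm T}\mathbf H\mathbf y\le2\varepsilon$, so $\tilde B\subset S$. Case (a) is Lemma 1(i) with $m=1$. Case (b) follows from Lemma 1(i), since $\lceil(m-9)/9\rceil\ge0$. Case (c) is Lemma 1(ii), since $s/\delta=\kappa$ and $(r-s)/\delta=(\sqrt2-1)\kappa$. □

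## 3 Discussion of Theorem 1

The proof is best compared with that of [7] at the extreme radius of case (b), where $\delta=2$ and $r^2=m$.

1. When $m\le10$, rounding every point to even integers already gives the published bound. By (1), each center has fewer than $m$ nonzero entries. An entry $\pm4$ forces $k_1+8<m$. This is impossible for $m\le9$, and for $m=10$ it allows only the $2n$ centers with a single nonzero entry. The count is exactly $N$.

2. When $11\le m\le18$, the construction in [7, Lemma 3(b)] does not cover the ball. Its boxes are placed along the rays through the face midpoints of the central box, so their centers have the form $t\boldsymbol\sigma$ with $\boldsymbol\sigma\in\{-1,0,1\}^n$. The point
$$\mathbf y=(3.1,\ 1.05,\ 0,\dots,0)$$
lies in $S$, because $\|\mathbf y\|_2^2=10.7125$. Any box containing it has $c_1\ge2.1$ and $0.05\le c_2\le2.05$. Thus $c_1$ and $c_2$ are positive and distinct, and the center is on none of these rays. The second rounding rule in Lemma 1(i) saves enough boxes to pay for such points.

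The thresholds on the pre-factor found in [7] are therefore valid. For $\beta=2$, the condition $\delta\ge2r/\sqrt m$ reads $K\le m\lambda_1/8$. If it holds for an integer $1\le m\le\min\{n,18\}$, then $\sum_{j<m}2^j\binom nj$ boxes cover $\tilde B$. This number is independent of $\varepsilon$ and is a polynomial of degree $m-1$ in $n$.

As in [7], Theorem 1 bounds the number of boxes required to cover $\tilde B$. The boxes constructed here may overlap, and they need not be the nodes generated by a particular branching rule. Assumption 3 of [7], that the minimizer is the center of a visited box, is not needed. The box centered at the minimizer can nevertheless be included in case (b) at no cost, since the term $a_{m-2}\ge1$ is left unused in the proof of Lemma 1(i).

## 4 Conclusion

The covering bound of Wechsung, Schaber and Barton has been derived, in all three of its cases, by elementary counting. The rounding argument replaces the analysis of faces, covers the range $11\le m\le18$ missed by the original construction, and shows that the additional $2n$ boxes in case (b) are unnecessary.
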